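\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathcal{B}}
\newcommand{\Bbar}{\bar{\mathcal{B}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}

\title{Optimal inexactness schedules from two weighted means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the accuracy of an oracle can be bought with computation, a fixed budget has to be shared among the iterations of a method. Van Dessel and Glineur described the best way to do so. Once the iterations are sorted by their ratio of cost to impact, the first ones receive the largest admissible error, the last ones the smallest, and those in between follow a one-parameter formula. We give a short proof of this theorem. The analysis of the bound constraints, which takes up most of the earlier arguments, is replaced by one convexity inequality between two weighted means. The proof uses no multiplier theorem, no constraint qualification and no derivative at a bound. It also covers unbounded ranges and costs that blow up at zero, and it gives uniqueness when ratios are tied.
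\end{abstract}

\section{Introduction}

Many optimization methods obtain their gradients or proximal steps from an inner routine that may be stopped early. The error $\delta_k$ tolerated at iteration $k$ then has two effects.
\begin{enumerate}
\item[(I)] \textbf{Impact}: it enters the convergence guarantee through a term $a_k\delta_k$.
\item[(II)] \textbf{Cost}: reaching it takes an amount of work $b_kh(\delta_k)$, with $h$ decreasing and strictly convex.
\end{enumerate}

\begin{example}[\emph{fast gradient method}]\label{ex:fgm}
The inexact Fast Gradient Method, as recalled in \cite[Example 2.3]{VG}, satisfies
\[
F(x_N)-F^*\le \frac{R^2+2\sum_{k=0}^{N-1}A_{k+1}\delta_k}{A_N},
\]
where $R$ is the initial distance to a minimizer and the weights $A_k$ increase. Suppose that each call costs $\delta_k^{-1/2}$, and that some iteration is solved more accurately than a later one. Give both the same tolerance, namely the mean of the two old tolerances with the weights $A_{k+1}$. The guarantee does not change. The work drops, because it would already drop at the ordinary mean, by convexity, and the weighted mean is larger still.
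\end{example}

The main theorem of Van Dessel and Glineur \cite[Theorem 3.3]{VG} describes the schedule that minimizes the total impact for a given total cost, when all tolerances must lie in a given interval.\footnote{Numbering and comments on the wording of \cite{VG} refer to its arXiv version.} Its delicate part is to show which iterations can sit at the ends of that interval. Example \ref{ex:fgm} suggests the question that we answer positively here:
\begin{center}
\emph{Can averaging two tolerances replace the optimality conditions at the bounds?}
\end{center}

\subsection{Related work}

The balance between inner and outer work was studied for proximal methods in \cite{MAB}, and for general tunable oracles in \cite{VG}. Later schedules for accelerated methods \cite{LT} and zeroth-order methods \cite{S} are derived with multipliers. The underlying problem is one of separable resource allocation, a classical subject surveyed in \cite{P,PS}. That literature offers three routes to the theorem.

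The first goes through the Karush--Kuhn--Tucker (KKT) conditions. The proof in \cite[Appendices A.1--A.2]{VG} applies them once to obtain a ranking theorem and once more to obtain the formula. It checks a constraint qualification and treats vertices of the box separately. A similar KKT analysis is made for sample allocation in \cite{WWW}. Convex relaxation and Slater's condition shorten this route, but it still rests on a theorem that provides multipliers.

The second constructs the multiplier. One minimizes the Lagrangian in each coordinate, which gives a formula with three cases \cite[Section 3]{PS}. One then shows that this formula is continuous in the multiplier, brackets the budget, and applies the intermediate value theorem. Everett's sufficiency argument \cite{E} gives optimality, and monotonicity of the formula gives the ranking.

The third, which is the closest to ours, moves a small amount of resource between two coordinates. This is the argument behind Gibbs' lemma \cite{D}; Xing et al.\ use it with lower and upper bounds \cite[Lemmas 1 and 5]{X}. It is stated for a linear budget, so one first changes variables through $h^{(-1)}$. It yields an equality between marginal values in the interior and an inequality at each bound. The ranking must then be deduced from these conditions.

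We keep the interior equality of this third route, which is classical, and discard the conditions at the bounds. Two other ideas are borrowed. Exchanging objective and constraint is the familiar passage from utility maximization to expenditure minimization \cite[Section 3.E]{MWG}. Replacing two wrongly ordered values by a weighted mean is the pooling step of isotonic regression \cite{A}. What we add is the observation that comparing the $a$-weighted mean with the $b$-weighted mean settles the ranking at once, whether or not the entries lie at a bound. We are not aware of an earlier proof of the theorem along these lines.

\subsection{Contributions}
\begin{itemize}
\item Firstly, we prove \cite[Theorem 3.3]{VG} in full from three elementary facts: a continuous function attains its minimum on a compact set, a strictly convex function lies below its chords, and a derivative vanishes at an interior minimum. No auxiliary theorem is needed.
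\item Secondly, the same proof allows an unbounded range of tolerances and an infinite cost at zero. Uniqueness, stated in \cite{VG} for distinct ratios $b_k/a_k$, follows without that restriction.
\item Thirdly, although we do not use the general ranking theorem \cite[Theorem 3.1]{VG}, we correct a reversed monotonicity hypothesis in it and prove the corrected statement.
\end{itemize}

\subsection{Outline}
Section \ref{sec:model} recalls the model and Section \ref{sec:schedules} states the results. The complete proof of the main theorem is Appendix \ref{app:main}; the other two parts of the appendix are not needed for it.

\subsection{Preliminaries}

\paragraph{Sets and vectors}
For an integer $N\ge1$, let $[N]=\{0,\dots,N-1\}$. We write $\mathbf e\in\R^N$ for the all-ones vector, and $a\succ\mathbf 0$ when all entries of $a$ are positive. Empty sums are zero.

\paragraph{Functions}
The inverse of an injective function $g$ is $g^{(-1)}$. Between functions, $\succeq$ and $\succ$ denote pointwise inequalities.

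\begin{definition}[\emph{descending rank}]
A descending rank of $\nu\in\R^N$ is a bijection $\rho:[N]\to[N]$ such that $\rho(i)<\rho(j)$ implies $\nu_i\ge\nu_j$. Ties may be broken in any way.
\end{definition}

\section{Tunable Oracles}\label{sec:model}

The model is that of \cite{VG}. A method runs for $N$ iterations. Given a reference tolerance $\bar\delta>0$ and constants $0\le m<1<M$, a \emph{schedule} is a vector $\delta\in\Xi^N$, where $\Xi=[m\bar\delta,M\bar\delta]$. We also allow $M=\infty$, in which case $\Xi=[m\bar\delta,\infty)$.

\subsection{Impact of a schedule}
The method comes with a worst-case guarantee $\mathcal E(\delta)$ that depends on the schedule only through a weighted sum $a^T\delta$, which we call its \emph{impact}. In Example \ref{ex:fgm}, $a_k=A_{k+1}$.

\subsection{Cost of a schedule}
The \emph{cost} of a schedule and the available \emph{budget} are
\[
\B(\delta)=\sum_{k\in[N]}b_k\,h(\delta_k),\qquad \Bbar=\B(\bar\delta\,\mathbf e).
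\]
Typical choices are $h(x)=x^{-r}$ with $r>0$ for a sublinearly convergent inner routine, and $h(x)=\log(1/x)$ for a linearly convergent one.

\section{Optimal Schedules}\label{sec:schedules}

\subsection{Framework}

\paragraph{Assumption A.}
The weights satisfy $a\succ\mathbf 0$, and $\mathcal E(\delta)$ is a strictly increasing function of $a^T\delta$.

\paragraph{Assumption B.}
The weights satisfy $b\succ\mathbf 0$. The function $h:\Xi\to\R\cup\{+\infty\}$ is continuous and strictly decreasing, hence finite except possibly at $m\bar\delta$. On the interior of $\Xi$ it has a strictly increasing derivative.

\begin{remark}
These assumptions are implied by those of \cite{VG}, where $h$ is finite and nonnegative and $\Xi$ is bounded. Since $h'$ is strictly increasing, $h$ is strictly convex on the interval where it is finite.
\end{remark}

\subsection{Master problem}
By Assumption A, the best guarantee for the budget $\Bbar$ is obtained by solving
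\begin{equation}\label{eq:master}
\min_{\delta\in\Xi^N}\ a^T\delta\qquad\text{s.t.}\qquad \B(\delta)=\Bbar .
\end{equation}

\subsubsection{General solutions}

\begin{theorem}[Van Dessel and Glineur]\label{thm:main}
Suppose that Assumptions A and B hold, and let $\rho$ be any descending rank of the ratios $\nu_k=b_k/a_k$. Then \eqref{eq:master} has a solution $\delta^*$ of the form
\begin{equation}\label{eq:form}
\delta_k^*=
\begin{cases}
M\bar\delta, & k\in\oplus:=\{j:\rho(j)<N_\oplus\},\\[2pt]
(h')^{(-1)}\big(a_k\lambda^*/b_k\big), & k\in\T:=\{j:N_\oplus\le\rho(j)\le N-1-N_\ominus\},\\[2pt]
m\bar\delta, & k\in\ominus:=\{j:\rho(j)>N-1-N_\ominus\},
\end{cases}
\end{equation}
where $N_\oplus,N_\ominus\in\{0,\dots,N-1\}$, the three sets partition $[N]$, and $\lambda^*\in\R$ satisfies
\begin{equation}\label{eq:budget}
\Bbar-\sum_{k\in\oplus}b_k\,h(M\bar\delta)-\sum_{k\in\ominus}b_k\,h(m\bar\delta)
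=\sum_{k\in\T}b_k\,h\Big((h')^{(-1)}\big(a_k\lambda^*/b_k\big)\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\paragraph{Interpretation}
An optimal schedule is the cheapest among those with the same impact. Pooling two of its entries at their $a$-weighted mean preserves the impact, while pooling two distinct entries at their $b$-weighted mean saves work. If the entries are in the wrong order, the first mean is at least the second, so it saves work as well. Hence the schedule is sorted, and a sorted schedule can touch the bounds only in an initial and a final block.

\begin{remark}[uniqueness]
Problem \eqref{eq:master} has no other solution. Otherwise, the midpoint of $\delta^*$ and a second solution would have the same impact and, by strict convexity, a cost below $\Bbar$. This contradicts \eqref{eq:cheapest} in Appendix \ref{app:main}.
\end{remark}

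\begin{example}[\emph{a vertex solution}]
Take $N=2$, $h(x)=1/x$, $\bar\delta=1$, $\Xi=[2/3,2]$, $b=(1,1)$ and $a=(1,16)$. The budget constraint reads $1/\delta_0+1/\delta_1=2$, so either both entries are interior or both are at a bound. In the first case \eqref{eq:form} would give $(5/2,5/8)$, which is outside the box. Thus $\delta^*=(2,2/3)$ and $\T=\emptyset$. Three constraints are active in $\R^2$, so their gradients are linearly dependent. Such points are set apart in \cite{VG}; the averaging argument treats them like any other.
\end{example}

\subsubsection{Closed-form solutions}
Because Theorem \ref{thm:main} covers $\Xi=[0,\infty)$, it gives the closed form of \cite{VG} for power costs directly.

\begin{corollary}\label{cor:power}
Let $a,b\succ\mathbf 0$ and $h(x)=x^{-r}$ with $r>0$. Define
\[
\mathring\delta_k=\bar\delta\,
\left(\frac{\sum_{j\in[N]}(b_ja_j^r)^{1/(r+1)}}{\sum_{j\in[N]}b_j}\right)^{1/r}
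\left(\frac{b_k}{a_k}\right)^{1/(r+1)},\qquad k\in[N].
\]
Whenever $\mathring\delta$ belongs to $\Xi^N$, it solves \eqref{eq:master}.
\end{corollary}
\begin{proof}
See Appendix \ref{app:power}.
\end{proof}

\subsection{Extension to general allocation problems}
In \cite{VG}, the ranking is deduced from a statement about the problem
\begin{equation}\label{eq:general}
\min_{\sigma\in[l,u]^N}\ \sum_{k\in[N]}n_k(\sigma_k)\qquad\text{s.t.}\qquad\sum_{k\in[N]}d_k(\sigma_k)=D .
\end{equation}
That statement asks the ratios $\I_k=n_k'/d_k'$ to be increasing. The hypothesis should read \emph{decreasing}, which is also what holds in \eqref{eq:master}, where $\I_k=1/(\nu_kh')$.

\begin{theorem}\label{thm:rank}
For $k\in[N]$, let $n_k$ and $d_k$ be continuously differentiable on $[l,u]$, with $n_k$ strictly increasing. Suppose that each $\I_k$ is well defined, negative and strictly decreasing on $[l,u]$, and let $\sigma^*$ solve \eqref{eq:general}. If $\I_i\succeq\I_j$, then $\sigma_i^*\ge\sigma_j^*$. If $\I_i\succ\I_j$ and $\sigma_i^*,\sigma_j^*\in(l,u)$, then $\sigma_i^*>\sigma_j^*$.
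\end{theorem}
\begin{proof}
See Appendix \ref{app:rank}.
\end{proof}

\begin{example}[\emph{increasing ratios}]
Take $N=2$, $[l,u]=[1,2]$, $n_k(x)=x$, $d_k(x)=4-x^2$ and $D=3$. Both ratios equal $-1/(2x)$, which is negative and strictly increasing. Feasible points satisfy $\sigma_0^2+\sigma_1^2=5$, and $3x\ge x^2+2$ on $[1,2]$, so $\sigma_0+\sigma_1\ge3$. Hence $\sigma^*=(1,2)$ is optimal, although $\I_0\succeq\I_1$ and $\sigma_0^*<\sigma_1^*$.
\end{example}

\section{Conclusion}
The three blocks of an optimal inexactness schedule come from an order on its entries, and this order comes from comparing two weighted means. Differentiation is needed only to write the formula for the middle block. Our argument establishes the structure of the solution and is not an algorithm. To compute $N_\oplus$, $N_\ominus$ and $\lambda^*$, the multiplier searches reviewed in \cite{PS} remain the natural tool.

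\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{Existence.}
The set $K=\{\delta\in\Xi^N:\B(\delta)\le\Bbar\}$ is a nonempty closed subset of $[0,\infty)^N$. As $a\succ\mathbf 0$, the impact has compact sublevel sets in $K$, so it has a minimizer $\delta^*$ on $K$. A schedule $\delta$ with $\B(\delta)<\Bbar$ has an entry above $\bar\delta$. This entry can be lowered slightly without leaving $K$, so $a^T\delta>a^T\delta^*$. In particular $\B(\delta^*)=\Bbar$. Thus $\delta^*$ solves \eqref{eq:master}, and
\begin{equation}\label{eq:cheapest}
\B(\delta)\ge\B(\delta^*)\qquad\text{for every }\delta\in\Xi^N\text{ with }a^T\delta=a^T\delta^* .
\end{equation}

\medskip\noindent\textbf{Order.}
Suppose that $\nu_i\ge\nu_j$ but $\delta_i^*<\delta_j^*$, and consider the two means
\[
z_a=\frac{a_i\delta_i^*+a_j\delta_j^*}{a_i+a_j},\qquad
z_b=\frac{b_i\delta_i^*+b_j\delta_j^*}{b_i+b_j}.
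\]
Since $b_i/b_j\ge a_i/a_j$, the second puts at least as much weight on the smaller entry, so $z_b\le z_a$. As $h$ is decreasing and strictly convex,
\[
(b_i+b_j)\,h(z_a)\ \le\ (b_i+b_j)\,h(z_b)\ <\ b_i\,h(\delta_i^*)+b_j\,h(\delta_j^*).
\]
Replacing both entries by $z_a$ therefore keeps the impact and lowers the cost, contrary to \eqref{eq:cheapest}.

So $\delta_k^*$ is nonincreasing in $\rho(k)$. The entries equal to $M\bar\delta$, say $N_\oplus$ of them, come first, and the $N_\ominus$ entries equal to $m\bar\delta$ come last. The others, indexed by $\T$, are interior to $\Xi$. Neither count equals $N$, because $\bar\delta\,\mathbf e$ is the only constant schedule of cost $\Bbar$.

\medskip\noindent\textbf{Formula.}
For distinct $i,j\in\T$, the function
\[
t\mapsto b_i\,h(\delta_i^*+t/a_i)+b_j\,h(\delta_j^*-t/a_j)
\]
is defined near $0$ and, by \eqref{eq:cheapest}, is minimal at $0$. Its derivative there vanishes, that is, $\nu_ih'(\delta_i^*)=\nu_jh'(\delta_j^*)$. Let $\lambda^*$ be the common value of $\nu_kh'(\delta_k^*)$ for $k\in\T$, or any real number if $\T$ is empty. This gives \eqref{eq:form}, and \eqref{eq:budget} is the equality $\B(\delta^*)=\Bbar$ written out.
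\end{proof}

\subsection{Proof of Corollary \ref{cor:power}}\label{app:power}

\begin{proof}
Apply Theorem \ref{thm:main} with $m=0$, $M=\infty$ and $h(0)=+\infty$. The solution has finite cost, so all its entries are interior. Since $h'(x)=-rx^{-(r+1)}$, formula \eqref{eq:form} gives $\delta_k^*=c\,\nu_k^{1/(r+1)}$ for some $c>0$. Equation \eqref{eq:budget} becomes
\[
\bar\delta^{-r}\sum_{k\in[N]}b_k=c^{-r}\sum_{k\in[N]}(b_ka_k^r)^{1/(r+1)},
\]
whence $\delta^*=\mathring\delta$. A solution over $[0,\infty)^N$ remains a solution over any smaller box that contains it.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rank}}\label{app:rank}

\begin{proof}
We use the classical exchange behind Gibbs' lemma. From $n_k'\ge0$ and $\I_k<0$ we get $d_k'<0$, so $d_k$ has a differentiable decreasing inverse. For $i\ne j$, replace $\sigma_i^*$ and $\sigma_j^*$ by
\[
x(t)=d_i^{(-1)}\big(d_i(\sigma_i^*)-t\big),\qquad
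y(t)=d_j^{(-1)}\big(d_j(\sigma_j^*)+t\big).
\]
This preserves the equality constraint, and $x$ increases while $y$ decreases. The derivative of the objective at $t=0$, one-sided if necessary, is $\Delta=\I_j(\sigma_j^*)-\I_i(\sigma_i^*)$.

If $\I_i\succeq\I_j$ and $\sigma_i^*<\sigma_j^*$, then all small $t>0$ are admissible and $\I_j(\sigma_j^*)\le\I_i(\sigma_j^*)<\I_i(\sigma_i^*)$. So $\Delta<0$, which contradicts optimality and proves the first claim. If both entries are interior, both signs of $t$ are admissible and $\Delta=0$. When $\I_i\succ\I_j$, this excludes $\sigma_i^*=\sigma_j^*$, and the second claim follows from the first.
\end{proof}

\end{document}
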